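# The price of a posteriori certificates for the uniform stability of gradient-based learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity bounds the uniform stability of a learning dynamics by a dynamical gain times the one-sample sensitivity of the learned operator, provided that the operator satisfies an incremental quadratic constraint on every dataset. We determine what remains of this bound when the constraint holds only on some datasets and the algorithm may be redesigned arbitrarily on the others. With $N$ samples, a redesign losing a factor $O(N^{1/3})$ always exists. Our main result is that, in sufficiently high dimension, this loss is unavoidable already for gradient descent with condition number three. We construct smooth objectives whose gradients move by at most $2/N$ when a sample is replaced, such that any algorithm locating the minimizer to a small constant accuracy on the well-conditioned datasets moves by $\Omega(N^{-2/3})$ under some replacement. A polynomial loss, of order at least $N^{1/72}$, persists for high-dimensional regularized empirical risk minimization with Lipschitz, nonconvex losses.

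## I. Introduction

An algorithm is uniformly stable if replacing one of its $N$ training samples barely changes its output, whatever the dataset [2]. For a linear system in feedback with a learned operator, Fabiani [1] bounds this change by $G\zeta_N$. Here $\zeta_N$ is the one-sample sensitivity of the operator, often of order $1/N$, and $G$ is a gain certified by a matrix inequality. The bound requires the operator to satisfy a fixed incremental quadratic constraint (IQC) on *every* dataset.

The two requirements on the operator are of different kinds. A bound on $\zeta_N$ follows from the way the operator is built, and [1] derives one for several classes of learners. The IQC is often known only after training. For instance, an average of nonconvex losses may be strongly convex on the data at hand but not on other data.

One may hope that this is harmless. The argument of [1] uses the IQC for only one of the two datasets being compared, so the dynamics is $G\zeta_N$-stable around each dataset that passes the test. It would suffice to choose a good fallback for the datasets that fail. We show that, in high dimension, there may be no fallback preserving the rate $1/N$, and we find the optimal worst-case rate.

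### A. Related work

The rate $1/N$ for regularized empirical risk minimization (ERM) and for gradient methods is classical when each loss is convex and Lipschitz [2]–[4]. Results for nonconvex losses, such as [5], impose conditions on the empirical risk instead. Attia and Koren showed that Nesterov's method is unstable [6], but also that another algorithm restores stability [7]. Our lower bounds apply to all algorithms. Stability on most datasets, or on the observed one, is studied in [8], [9]; these works weaken the notion, whereas we ask whether the uniform notion can be recovered.

Choosing a fallback is a Lipschitz extension problem, familiar in differential privacy [10], [11]. For outputs in $\mathbb R^n$, the theorems of McShane [12] and Minty [13] give a loss of $\min\{\sqrt n,\sqrt N\}$. Poorly extendable Hilbert-valued maps are also known [14], [15]. Those examples do not settle our question, because our map must be the minimizer of an objective whose gradient is already stable on all datasets. We know of no earlier lower bound above order $1/N$ under this restriction.

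We borrow Ball's Markov type inequality [16], its use on graphs of large girth [17], the homology covers of [18], and Haagerup's kernel [19]. The coloring in the Appendix follows the ideas of tree codes [20] and nonrepetitive colorings [21]. The main new ingredients are the potentials of Lemma IV.3 and their decomposition into sample losses in §V-B.

### B. Summary of contributions and paper organization

i) Every dynamics admitting the matrix certificate of [1] can be modified on the uncertified datasets so that its sensitivity is $O(N^{1/3}G\zeta_N)$ (Theorem III.1).

ii) For gradient descent with $G=2$ and $\zeta_N\le 2/N$, every modification may have sensitivity $\Omega(N^{-2/3})$ (Theorem V.1). Up to a logarithm, this persists when the certificate holds with high probability under an unknown distribution (Corollary V.2).

iii) For regularized ERM with Lipschitz, nonconvex losses, every modification may have sensitivity $\Omega(N^{-1+1/72})$ (Theorem V.3). We do not claim that this exponent is sharp.

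The lower bounds hold for large $N$, in a finite dimension that is doubly exponential in a power of $N$. We formulate the problem in §II, prove the upper bound in §III, build the hard objectives in §IV, and derive the lower bounds in §V.

## II. Problem formulation and preliminaries

We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute factors, and $d$ for the Hamming distance. Datasets at distance one are *neighbors*. The *sensitivity* of an algorithm $\mathcal A:\Xi^N\to\mathbb R^n$ is
$$\eta(\mathcal A)=\sup_{d(S,S')=1}\|\mathcal A(S)-\mathcal A(S')\|.$$
It bounds the uniform stability for any 1-Lipschitz loss. Conversely, attach to each sample a vector $a\in\mathbb R^n$ that plays no role in training. For the loss $\min\{1,\|x-a\|\}$, which is allowed in [1], the uniform stability equals $\min\{1,\eta(\mathcal A)\}$.

For fixed $x_0$, let $x_T(S)$ be the state at time $T$ of
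$$x_{k+1}=Ax_k+B\hat\Phi(Cx_k,S).$$
Fix a symmetric multiplier $\Pi$ and write $\Pi[\cdot,\cdot]$ for its quadratic form.

**Standing Assumption II.1.** Neighbors satisfy $\|\hat\Phi(\cdot,S)-\hat\Phi(\cdot,S')\|\le\zeta_N$ pointwise. Moreover, the matrix inequality of [1] is feasible: there are $P\succ0$, $\rho\in[0,1)$ and $\gamma_1,\gamma_2\ge0$ such that, for all $x,\nu,w$,
$$\|Ax+B(\nu+w)\|_P^2\le\rho^2\|x\|_P^2+\gamma_1\Pi[Cx,\nu]+\gamma_2\|w\|^2.\tag{1}$$
We set $G^2=\gamma_2/(\lambda_{\min}(P)(1-\rho^2))$. □

**Definition II.2.** A dataset $S$ is *certified* if $\Pi[v-v',\hat\Phi(v,S)-\hat\Phi(v',S)]\le0$ for all $v,v'$. □

**Lemma II.3** (after [1]). If $S$ is certified, then $\|x_T(S)-x_T(S')\|\le G\zeta_N\,d(S,S')$ for every $S'$. □

*Proof.* Let $x_k,x_k'$ be the two trajectories. Apply (1) to $x_k-x_k'$, with $\nu=\hat\Phi(Cx_k,S)-\hat\Phi(Cx_k',S)$ and $w=\hat\Phi(Cx_k',S)-\hat\Phi(Cx_k',S')$. The term in $\Pi$ is nonpositive and $\|w\|\le\zeta_Nd(S,S')$. Summing the geometric series gives the claim. ∎

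## III. A fallback losing a factor $N^{1/3}$

The upper bound combines a cutoff with the classical square-root continuity of circumcenters.

**Theorem III.1.** For every $T$, some algorithm $\mathcal A$ equals $x_T$ on all certified datasets and satisfies $\eta(\mathcal A)\lesssim N^{1/3}G\zeta_N$. □

*Proof.* We may assume that a certified dataset exists, that $G\zeta_N=1$ and, after a translation, that $\|x_T\|\le N$. Given $S$, let $S_1$ be a nearest certified dataset and put $D=d(S,S_1)$. Let $v(S)$ minimize the strongly convex function
$$J_S(v)=\sup_{S'\text{ certified}}\big\{\|v-x_T(S')\|^2-16\,d(S,S')^2\big\}.$$
For certified $S'$, Lemma II.3 gives $\|x_T(S_1)-x_T(S')\|\le2d(S,S')$. Hence $J_S(x_T(S_1))\le-12D^2$, and so $\|v(S)-x_T(S_1)\|\le2D$. In particular, $v=x_T$ on certified datasets and $\|v\|\le3N$.

Let $\bar S$ be a neighbor and $\bar v=v(\bar S)$. Then $\|\bar v-x_T(S_1)\|\le4D+4$. A dataset at distance $j\ge4D+4$ from $S$ contributes at most $-7j^2$ to $J_S(\bar v)$, while $S_1$ contributes at least $-16D^2$. Only distances $j<4D+4$ matter, so $J_S(\bar v)-J_{\bar S}(\bar v)\lesssim D+1$.

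Strong convexity gives $\|\bar v-v(S)\|^2\le J_S(\bar v)-J_S(v(S))$. Adding the same inequalities with $S$ and $\bar S$ exchanged yields $\|\bar v-v(S)\|^2\lesssim D+1$. Thus $\mathcal A(S)=(1-D/N^{2/3})_+\,v(S)$ has sensitivity $\lesssim N\cdot N^{-2/3}+\sqrt{N^{2/3}}$. ∎

## IV. Stable objectives with unstable minimizers

We index objectives by the vertices $z$ of a locally tree-like graph. Their minimizers will contain a vector $g(z)$ that has no slowly varying approximation. Nevertheless, we approximate the objectives themselves, in Lipschitz seminorm, by a slowly varying family.

Throughout, $q$ is a sufficiently large integer and
$$\varepsilon=q^{-1/2},\qquad R=q^5,\qquad L=q^{10},\qquad\lambda=\sqrt{1-\varepsilon^4}.$$

### A. The graph

By [22], there is a connected cubic graph $\Gamma$, with edge set $E$, that has girth greater than $2L$ and $e^{O(L)}$ vertices. Fix a starting vertex. To each walk from it, associate the set $z\subseteq E$ of edges traversed an odd number of times. Let $Z$ be the collection of these sets.

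Degree parities show that $z$ determines the endpoint of the walk. Extending the walk by one edge therefore makes $Z$ a finite cubic graph.

The odd-degree vertices of $z\triangle z'$ are the two endpoints, if these differ, and there are none otherwise. So $z\triangle z'$ either is a path joining the endpoints or contains a cycle. This has two consequences.

- **(Z1)** For $k\le2L$, the set $z\triangle z'$ contains a path with $\min\{|z\triangle z'|,k\}$ edges.
- **(Z2)** For $k\le L$, the ball $\mathcal B(o,k)=\{z:|z\triangle o|\le k\}$ is a tree with distance $|z\triangle z'|$. It is a copy of the tree formed by the paths of length at most $k$ in $\Gamma$ from the endpoint of $o$.

The next lemma, proved in the Appendix, encodes vertices as words.

**Lemma IV.1.** For $1\le k\le L$, there is a partition of $E$ into $2^{10}k$ classes $E_i$ such that the words $\sigma_z=(z\cap E_i)_i$ satisfy $d(\sigma_z,\sigma_{z'})\ge\frac12\min\{|z\triangle z'|,k\}$. Words of adjacent vertices differ in one entry. □

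Take two unit vectors with inner product $\lambda$. Let $g(z)$ be the tensor product over $e\in E$ of the first if $e\in z$ and of the second otherwise. Then $\langle g(z),g(z')\rangle=\lambda^{|z\triangle z'|}$.

**Lemma IV.2.** If $\|h(z)-g(z)\|\le1/8$ on $Z$, then $\|h(z)-h(z')\|\ge1/(4q)$ for some adjacent $z,z'$. □

*Proof.* Run the stationary simple random walk on $Z$ for $k=q^2$ steps. By (Z2), each step moves away from $z_0$ with probability at least $2/3$, so $\mathbb E|z_k\triangle z_0|\ge k/3$. Concavity of $j\mapsto1-\lambda^j$ gives
$$\mathbb E\|g(z_k)-g(z_0)\|^2\ge\tfrac23(1-\lambda^k)\ge\tfrac23(1-e^{-1/2})>\tfrac14.$$
Hence $\mathbb E\|h(z_k)-h(z_0)\|^2\ge1/16$. The transition matrix is symmetric, and $1-t^k\le k(1-t)$ on $[-1,1]$. Diagonalizing it gives $\mathbb E\|h(z_k)-h(z_0)\|^2\le k\,\mathbb E\|h(z_1)-h(z_0)\|^2$. ∎

### B. Potentials on a tree

Let $\mathcal B$ be a ball of radius $R$ and $H_{\mathcal B}=\operatorname{span}g(\mathcal B)$. For a directed edge $e=(a,a')$, put
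$$b_e=\varepsilon^{-2}\big(g(a')-\lambda g(a)\big).$$
This unit vector is orthogonal to $g(z)$ for every $z$ on the side of the tail $a$. Hence, for any $z\in\mathcal B$, the vector $g(z)$ and the $b_e$ with $e$ in $\mathcal B$ pointing away from $z$ form an orthonormal basis of $H_{\mathcal B}$. Let $r_z(u)$ be the distance from $u$ to the line $\mathbb Rg(z)$.

On a tree, $g$ can be smoothed by averaging it along paths toward a root. Lemma IV.2 prevents a consistent choice of root on $Z$. We therefore let the argument $u$ select the root, through the weights $\langle u,b_e\rangle^2$.

**Lemma IV.3.** There are functions $W_z$, $z\in\mathcal B$, on $H_{\mathcal B}$, with $W_z(0)=0$, such that for adjacent $z,z'$,
$$\operatorname{Lip}\big(W_z-\langle\cdot,g(z)\rangle\big)\lesssim\varepsilon,\qquad\operatorname{Lip}(W_z-W_{z'})\lesssim\varepsilon^3,$$
$$|W_z(u)-W_{z'}(u)|\lesssim\varepsilon^3\big(r_z(u)+\varepsilon^2\|u\|\big).$$
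The value $W_z(u)$ is the same for all balls $\mathcal B$ with $z\in\mathcal B$ and $u\in H_{\mathcal B}$. □

*Proof.* Let $e=(a,a')$ point away from $z$. List the values of $g$ along the path from $z$ to $a$, omitting $g(z)$, and continue the list by repeating $(g(a)+g(a'))/2$. Let $m_e(z)$ be the mean of its first $q$ terms. For a unit vector $u\in H_{\mathcal B}$, set
$$t=\langle u,g(z)\rangle,\qquad c_e=\langle u,b_e\rangle,\qquad r=r_z(u),\qquad s=r+\varepsilon,$$
$$Q_z(u)=\tfrac23t^3+\sum_{e\text{ away from }z}c_e^2\,\langle u,m_e(z)\rangle.$$
Edges of $\mathcal B(z,2R)$ outside $\mathcal B$ have $c_e=0$, so $Q_z(u)$ does not depend on $\mathcal B$. Below, gradients are taken along the unit sphere of $H_{\mathcal B}$, and primes refer to $z'$. Note that $\sum c_e^2=r^2=1-t^2$ and $\|\nabla t\|=r$.

*Step 1: estimates on $Q_z$.* If $|a\triangle z|\le q+1$, then $1-\langle g(a),g(z)\rangle\le2\varepsilon^2$. Consequently,
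$$\|g(a)-g(z)\|\le2\varepsilon,\qquad|\langle u,g(a)-g(z)\rangle|\le2\varepsilon s.\tag{2}$$
Also, suppose that fixed vectors $n_e$ satisfy $\|n_e\|\le\kappa$ and $|\langle u,n_e\rangle|\le\kappa s$. By orthonormality of the $b_e$, the form $\sum c_e^2\langle u,n_e\rangle$ then has absolute value at most $\kappa sr^2$ and gradient at most $3\kappa s^2$ at $u$.

Put $\Theta(t)=t-t^3/3$. Taking $n_e=m_e(z)-g(z)$ gives
$$|Q_z-\Theta(t)|\le2\varepsilon sr^2,\qquad\|\nabla Q_z-r^2\nabla t\|\le6\varepsilon s^2.\tag{3}$$

Now compare $Q_z$ with $Q_{z'}$. On the edge joining $z$ to $z'$, both means equal $(g(z)+g(z'))/2$, and the two coefficients satisfy $t^2+c^2=t'^2+c'^2$. Together with the leading terms, this edge contributes
$$\tfrac23(t^3-t'^3)+\tfrac12(t'^2-t^2)(t+t')=\tfrac16(t-t')^3,$$
where $|t-t'|\le\varepsilon^2(r+\varepsilon^2)$ and $\|\nabla(t-t')\|\le2\varepsilon^2$. For every other edge, the two lists are shifts of each other. By (2), $n_e=m_e(z)-m_e(z')$ then satisfies the above bounds with $\kappa=4\varepsilon/q=4\varepsilon^3$. Thus
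$$|Q_z-Q_{z'}|\lesssim\varepsilon^3s^2(r+\varepsilon^2),\qquad\|\nabla(Q_z-Q_{z'})\|\lesssim\varepsilon^3s^2.\tag{4}$$

*Step 2: inverting $\Theta$.* On $[-1,1]$ we have
$$\tfrac23-|\Theta(t)|\asymp(1-t^2)^2,\qquad|\Theta(t_1)-\Theta(t_2)|\ge\tfrac12(1-t_1^2)|t_1-t_2|.\tag{5}$$
Let $\omega=1-c_1\varepsilon^4$, with $c_1$ a large absolute constant. By (3), (5) and Young's inequality, $\frac23-\omega|Q_z|\asymp s^4$. So $\Theta(\tau)=\omega Q_z$ defines a smooth function $\tau\in(-1,1)$ on the sphere, with $1-\tau^2\asymp s^2$. From (3)–(5),
$$|\tau-t|\lesssim\varepsilon s,\qquad|\tau-\tau'|\lesssim\varepsilon^3(r+\varepsilon^2).$$
Differentiating the definition of $\tau$ gives
$$(1-\tau^2)\nabla(\tau-t)=\omega(\nabla Q_z-r^2\nabla t)+(\tau^2-t^2-c_1\varepsilon^4r^2)\nabla t,$$
$$(1-\tau^2)\nabla(\tau-\tau')=\omega\nabla(Q_z-Q_{z'})+(\tau^2-\tau'^2)\nabla\tau'.$$
The first right-hand side is $O(\varepsilon s^2)$, so $\|\nabla(\tau-t)\|\lesssim\varepsilon$. Applied at $z'$, this gives $\|\nabla\tau'\|\lesssim r'+\varepsilon\lesssim s$. The second right-hand side is then $O(\varepsilon^3s^2)$, so $\|\nabla(\tau-\tau')\|\lesssim\varepsilon^3$.

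The homogeneous extension $W_z(u)=\|u\|\,\tau(u/\|u\|)$ has the required properties. ∎

### C. From trees to the whole graph

Call a Euclidean-valued map $\psi$ on $Z$ a *locator* if $\|\psi(z)-\psi(z')\|$

- is a function of the set $z\triangle z'$, nondecreasing under inclusion;
- is at most $16\varepsilon^5$ for adjacent vertices;
- exceeds $9$ when $|z\triangle z'|>R$.

Write $x=(y,u)$, with $y$ in the space of $\psi$ and $u$ in that of $g$. Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ up to $1/4$ and to $0$ from $1$ on. Put
$$\beta_z(x)=\beta\big(\|y-\psi(z)\|^2+\|u\|^2\big),\qquad U_z^+(x)=\beta_z(x)\langle u,g(z)\rangle.$$

**Lemma IV.4.** For every locator there are functions $U_z$, vanishing wherever $\beta_z$ does, such that $\operatorname{Lip}(U_z-U_z^+)\lesssim\varepsilon$ and, for adjacent vertices, $\operatorname{Lip}(U_z-U_{z'})\lesssim\varepsilon^3$. □

*Proof.* Call $o$ a *root* for $y$ if $\|y-\psi(o)\|<2$. Give each edge of $Z$ the weight
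$$\chi_e(y)=\min\Big\{1,\big(7-\max_{a\in e}\|y-\psi(a)\|\big)_+\Big\}.$$
If $o$ is a root, all edges of positive weight lie in $\mathcal B(o,R)$. Define
$$M_y=g(o)g(o)^\top+\sum_{e\text{ away from }o}\chi_e(y)\,b_eb_e^\top.$$

This matrix does not depend on the root. Indeed, by monotonicity, the path between two roots is mapped by $\psi$ to within distance $6$ of $y$, so its edges have weight one. Moving $o$ across such an edge $e=(a,a')$ changes nothing, because $g(a)g(a)^\top+b_eb_e^\top$ is the projector onto $\operatorname{span}\{g(a),g(a')\}$.

On the set where $o$ is a root, $M_y$ is symmetric, has norm at most one, is 1-Lipschitz in $y$ in operator norm, fixes $g(o)$, and has range in $H_{\mathcal B(o,R)}$. Put
$$v=M_yu,\qquad U_z(x)=\beta_z(x)W_z(v),$$
with $U_z=0$ where $\beta_z=0$.

For adjacent $z,z'$, the convex set $\{\|y-\psi(z)\|<3/2,\ \|u\|<2\}$ contains the supports of $\beta_z$ and $\beta_{z'}$. On it, both vertices are roots, $v$ is 3-Lipschitz, $\|v\|\le2$, and $\langle v,g(z)\rangle=\langle u,g(z)\rangle$. The first bound now follows from Lemma IV.3. For the second, write
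$$U_z-U_{z'}=\beta_z\,(W_z-W_{z'})(v)+(\beta_z-\beta_{z'})W_{z'}(v),$$
and note that $\beta_z-\beta_{z'}$ and its gradient are $O(\varepsilon^5)$. ∎

The same identity shows that, on this set,
$$|U_z-U_{z'}|\lesssim\varepsilon^3\big(r_z(v)+\varepsilon^2\|v\|\big).\tag{6}$$

Choose an absolute constant $\mu\in(0,1/4]$ with $\mu\|\nabla^2U_z^+\|\le1/2$, and set
$$\phi_z=-\langle y,\psi(z)\rangle-\mu U_z,\qquad\phi_z^+=-\langle y,\psi(z)\rangle-\mu U_z^+.$$
The objective $\frac12\|x\|^2+\phi_z^+$ has Hessian between $\frac12I$ and $\frac32I$, and its minimizer is $x_z^\star=(\psi(z),\mu g(z))$.

**Lemma IV.5.** Suppose that datasets $S_z,S_z^+$ satisfy $d(S_z,S_z^+)\le qK$ and, for adjacent vertices, $d(S_z,S_{z'})\le2K$. If $\|\mathcal A(S_z^+)-x_z^\star\|\le\mu/16$ for all $z$, then $\eta(\mathcal A)\ge\mu/(16qK)$. □

*Proof.* Otherwise, the $u$-block of $\mathcal A(S_z)/\mu$ is within $1/8$ of $g(z)$ and changes by less than $1/(8q)$ across every edge. This contradicts Lemma IV.2. ∎

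## V. Lower bounds for data-based optimization

Call a family of objectives $F_S(x)=\frac12\|x\|^2+\phi_S(x)$ *admissible* if each $\phi_S$ is $C^\infty$ and 1-Lipschitz, and $\|\nabla\phi_S-\nabla\phi_{S'}\|\le2/N$ for neighbors.

We take $\hat\Phi=\nabla F_S$ and the sector multiplier $\Pi[x,\nu]=\|\nu-x\|^2-\frac14\|x\|^2$. Thus $S$ is certified exactly when $\frac12I\preceq\nabla^2F_S\preceq\frac32I$ everywhere. In that case, let $x^\star(S)$ be the minimizer.

Gradient descent with unit step satisfies (1) with $P=I$, $\rho^2=1/2$ and $\gamma_1=\gamma_2=2$, so $G=2$. Started at the origin on a certified dataset, it satisfies $\|x_T-x^\star\|\le2^{-T}$. The results below therefore cover every fallback for this dynamics once $2^{-T}$ is below the stated accuracy.

We use two normalizations. First, convolution with a radial mollifier of radius $1/8$ preserves all Lipschitz and Hessian bounds. It also preserves $x_z^\star$, since $\phi_z^+$ is linear within distance $1/4$ of that point. It is thus enough to construct Lipschitz functions. Second, the rescaling $\phi\mapsto s^2\phi(\cdot/s)$ multiplies Lipschitz constants and minimizers by $s$ and preserves Hessian bounds.

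### A. The sharp exponent

**Theorem V.1.** There is an absolute $c>0$ such that, for all large $N$, some admissible family, with finite $\Xi$ and finite dimension depending on $N$, has the following property. Every algorithm with $\|\mathcal A(S)-x^\star(S)\|\le c$ on all certified datasets satisfies
$$\eta(\mathcal A)\ge cN^{-2/3}.\qquad\square$$

*Proof.* Take $q=\lceil N^{2/3}\rceil$, so that $\varepsilon^3\le1/N$. Let $\psi$ be $11$ times the tensor map built with $\sqrt{1-\varepsilon^{10}}$ in place of $\lambda$. Then
$$\|\psi(z)-\psi(z')\|^2=242\big(1-(1-1/R)^{|z\triangle z'|/2}\big),$$
so $\psi$ is a locator. By Lemma IV.4, $\operatorname{Lip}\phi_z\lesssim1$, and $\operatorname{Lip}(\phi_z-\phi_{z'})\lesssim1/N$ for adjacent vertices. Apply Lemma IV.1 with $k=\lfloor N/2^{11}\rfloor$.

*Step 1: a stable decoder.* For a word $\sigma$, write $d_z=d(\sigma,\sigma_z)$, and let $z_*$ attain $D(\sigma)=\min_zd_z$. When $D\le k/20$, let $\hat z(\sigma)$ minimize
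$$\Lambda_\sigma(a)=\max_{z:\,d_z\le k/5}\big(|a\triangle z|-4d_z\big)$$
over $a\in Z$. By Lemma IV.1, every $z$ in this maximum satisfies $|z\triangle z_*|\le2(d_z+D)$. Hence $\Lambda_\sigma(z_*)\le0$ and $|\hat z\triangle z_*|\le4D$. In particular, $\hat z(\sigma_z)=z$.

For any $a$, a maximizing $z$ satisfies $4(d_z-D)\le|z\triangle z_*|$, so $d_z\le3D\le k/5-1$. Therefore $|\Lambda_\sigma-\Lambda_{\sigma'}|\le4$ for neighboring words in the domain of $\hat z$.

Suppose that $a=\hat z(\sigma)$ and $a'=\hat z(\sigma')$ differ. All vertices involved lie in the tree $\mathcal B(z_*,2k)$. Let $a_1$ follow $a$ on the path to $a'$. A maximizer for $\Lambda_\sigma(a_1)$ lies on the side of $a$, since otherwise $\Lambda_\sigma(a)>\Lambda_\sigma(a_1)$. It follows that
$$\Lambda_\sigma(a')\ge\Lambda_\sigma(a)+|a\triangle a'|-1.$$
Adding the symmetric inequality gives $|a\triangle a'|\le5$.

*Step 2: the objectives.* Let $\Xi$ consist of the subsets of $E$, a blank, and a marker $[z]$ for each $z\in Z$. Let $\sigma$ be the first $2^{10}k$ entries of $S$, and put
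$$\phi_S=\Big(1-\frac{40D(\sigma)}k\Big)_+\phi_{\hat z(\sigma)}+\frac1q\sum_{[z]\text{ in }S}(\phi_z^+-\phi_z),$$
counting markers with multiplicity. By Step 1, one replacement changes the first term by $O(1/N)$ in Lipschitz seminorm. Each marker contributes $O(\varepsilon/q)=O(1/N)$. After mollification and rescaling by an absolute constant, the family is admissible.

Let $S_z$ be $\sigma_z$ followed by blanks, and obtain $S_z^+$ by replacing $q$ blanks with $[z]$. Then $\phi_{S_z^+}=\phi_z^+$, so $S_z^+$ is certified. Lemma IV.5 with $K=1$ concludes the proof. ∎

The certified datasets can also be made typical.

**Corollary V.2.** Let $\delta\in(0,1)$, and suppose that $N'=\lfloor N/(8\ln(N/\delta))\rfloor$ is large. There are an admissible family, in a dimension depending on $N'$, and finitely many pairs $(\mathbb P,x_{\mathbb P})$ such that $S\sim\mathbb P^N$ is certified, with minimizer $x_{\mathbb P}$, with probability at least $1-\delta$. For an absolute $c>0$, every algorithm with $\mathbb E\|\mathcal A(S)-x_{\mathbb P}\|\le c$ for all these pairs has $\eta(\mathcal A)\ge c\,(N')^{1/3}/N$. □

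*Proof.* Take the family of Theorem V.1 on $N'$ samples, and give each new sample a tag in $\{1,\dots,N'\}$. Given $S$, draw the entries of $\bar S\in\Xi^{N'}$ independently. The $i$-th is uniform among the samples tagged $i$, padded with blanks to at least $h=\lceil N/(2N')\rceil$ elements. Use the objective $\mathbb EF_{\bar S}$.

Adding or deleting a sample changes the law of one entry by at most $1/h$ in total variation. The gradient sensitivity is thus at most $8/N$, and a final rescaling by $1/4$ gives admissibility.

For each certified $\bar S$, let $\mathbb P$ be uniform on its entries, tagged by position. By the Chernoff bound, every tag appears at least $h$ times, except with probability $N'e^{-N/(8N')}\le\delta$. On this event the objective is $F_{\bar S}$. Finally, coupling the tags shows that $\bar S\mapsto\mathbb E_{\mathbb P^N}\mathcal A(S)$ has sensitivity at most $\eta(\mathcal A)N/N'$. Theorem V.1 applies to this map. ∎

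### B. Empirical risk minimization

The decoder above reads the dataset as a whole. We now replace it by a sum of losses, each depending on one sample.

**Theorem V.3.** There is an absolute $c>0$ such that, for all large $N$, there are a finite $\Xi$, a dimension depending on $N$, and $C^\infty$, 1-Lipschitz losses $f(\cdot,\xi)$ with the following property. For the objectives
$$F_S(x)=\tfrac12\|x\|^2+\frac1N\sum_{i=1}^Nf(x,\xi^{(i)}),$$
every algorithm with $\|\mathcal A(S)-x^\star(S)\|\le N^{-1/4}$ on all certified datasets satisfies
$$\eta(\mathcal A)\ge cN^{-1+1/72}.\qquad\square$$

*Proof.* Take $q=\lfloor c_2N^{1/36}\rfloor$, with $c_2$ a small absolute constant, and set
$$p=q^{-9},\qquad N_1=\lfloor N/2\rfloor,\qquad K=\lceil pN\rceil.$$
Apply Lemma IV.1 with $k=R$, and let $\psi(z)=10R^{-1/2}\sum_i\mathbf e_{(i,z\cap E_i)}$, where the $\mathbf e$'s are orthonormal. Since $\|\psi(z)-\psi(z')\|^2=200\,d(\sigma_z,\sigma_{z'})/R$, this is a locator.

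The functions $U_z,h_e,U_0,\varphi_{\mathcal K}$ used in Steps 1–3 vanish near $x=(y,u)$ unless some $o$ satisfies $\|y-\psi(o)\|\le1$. For estimates at $x$, we fix such an $o$ and put $\mathcal B=\mathcal B(o,R)$ and $v=M_yu$. Derivative bounds hold almost everywhere.

*Step 1: splitting the increments.* Let $e=(a,a')$ have reversal $\bar e$. Let $P_e$ project onto the span of $b_e$ and of the $b_{e'}$ with $e'$ in $\mathcal B$ beyond $e$, pointing away from $a$. Define
$$s_e^2=\|P_ev\|^2+\|P_{\bar e}v\|^2,\qquad\alpha_e=\|P_ev\|^2/s_e^2,\qquad h_e=\alpha_e(U_a-U_{a'}),$$
with $h_e=0$ where $U_a=U_{a'}$. Elsewhere, $a$ and $a'$ are roots, $e$ lies in $\mathcal B$, and $v\ne0$. As in Lemma IV.3, the values do not depend on $\mathcal B$. Since $\alpha_e+\alpha_{\bar e}=1$,
$$h_e-h_{\bar e}=U_a-U_{a'}.\tag{7}$$

We have $s_e^2=r_a(v)^2+\langle v,b_{\bar e}\rangle^2$ and $\varepsilon^2g(a)=b_{\bar e}+\lambda b_e$. These give $r_a(v)\le s_e$ and $\varepsilon^2\|v\|\le3s_e$. By (6), $|U_a-U_{a'}|\lesssim\varepsilon^3s_e$.

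Call a set $\mathcal E$ of directed edges of $\mathcal B$ *outward* if each member points away from the tail of every member. For such a set, the projectors $P_e$ are mutually orthogonal and annihilate $g(a)$ for every tail $a$. Hence $\sum_{\mathcal E}\|P_ev\|^2\le\min_{\mathcal E}s_e^2$, so $\sum_{\mathcal E}\alpha_e\le1$. If $\partial$ is the derivative along a unit vector, then $\|\partial v\|\le3$ and
$$s_e|\partial\alpha_e|\le2\sqrt{\alpha_e}\,\|P_e\partial v\|+3\alpha_e\|\partial v\|.$$
By Cauchy–Schwarz, the right-hand sides have sum $O(1)$. Together with Lemma IV.4, this yields
$$\sum_{e\in\mathcal E}\big(|h_e|+|\partial h_e|\big)\lesssim\varepsilon^3\quad\text{for every outward }\mathcal E.\tag{8}$$
Each $h_e$ is continuous and is locally Lipschitz where $U_a\ne U_{a'}$. By (8) it is globally Lipschitz, and its gradient vanishes almost everywhere on its zero set.

By (7), the function
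$$U_0=U_z-\sum_{e\text{ in }\mathcal B,\text{ away from }z}h_e\tag{9}$$
does not depend, near $x$, on $z\in\mathcal B(o,L)$. In particular, it does not depend on the root, and so it is globally defined. Grouping edges by their distance from $z$ gives $O(R)$ outward sets. Hence $|U_0|+\|\nabla U_0\|\lesssim R\varepsilon^3$.

*Step 2: the sample losses.* Draw $N_1$ independent sets $I_i\subseteq E$, each containing every edge independently with probability $p$. The graph $\Gamma$ has $e^{O(L)}$ paths with at most $2L$ edges. Since $p^2R=q^{-13}$ and $L=q^{10}$, Hoeffding's inequality and a union bound show that, for $c_2$ small, we can fix the sets so that
$$\Big|\frac{\#\{i:I_i\cap J=\emptyset\}}{N_1}-(1-p)^{|J|}\Big|\le p^2R\quad\text{for each such path }J.\tag{10}$$

The $i$-th sample of $z$ is the cluster $\mathcal K_i(z)=\{a\in Z:(a\triangle z)\cap I_i=\emptyset\}$. For a cluster $\mathcal K$, put
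$$\theta_{\mathcal K}(y)=\min\{1,(3-\operatorname{dist}(y,\psi(\mathcal K)))_+\},\qquad\varphi_{\mathcal K}=\frac1p\sum_{e\text{ leaving }\mathcal K}h_e+\theta_{\mathcal K}U_0.$$
By (Z2), $\mathcal K\cap\mathcal B$ is a subtree or is empty, so the edges of $\mathcal B$ leaving it form an outward set. Thus $\operatorname{Lip}\varphi_{\mathcal K}\lesssim\varepsilon^3/p$. Near $x$, we have $\theta_{\mathcal K}=1$ if $o\in\mathcal K$, while $\theta_{\mathcal K}=\varphi_{\mathcal K}=0$ if $\mathcal K$ misses $\mathcal B$.

*Step 3: the average.* We claim that $\bar\varphi_z=N_1^{-1}\sum_i\varphi_{\mathcal K_i(z)}$ satisfies
$$\operatorname{Lip}(\bar\varphi_z-U_z)\lesssim\varepsilon.\tag{11}$$

Suppose first that $|z\triangle o|\le L$, and put $\pi=(1-p)^{|z\triangle o|}$. An edge of $\mathcal B$ pointing toward $z$ leaves no $\mathcal K_i(z)$. An edge $e=(a,a')$ pointing away from $z$ leaves $\mathcal K_i(z)$ exactly when $I_i$ misses $z\triangle a$ but meets $z\triangle a'$. By (10), this happens for a fraction $p\pi_e$ of the indices, with $|\pi_e-\pi|\le3pR$.

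Next apply (10) to the paths from $z$ to $o$ and from $z$ to its nearest vertex in $\mathcal B$. A fraction $\pi+O(pR)$ of the clusters contain $o$, and a fraction $O(pR)$ meet $\mathcal B$ without containing $o$. So the average $\bar\theta$ of the cutoffs satisfies $|\bar\theta-\pi|+\|\nabla\bar\theta\|\lesssim pR$. By (9), near $x$,
$$\bar\varphi_z-U_z=\sum_{e\text{ away from }z}(\pi_e-\pi)h_e+(\bar\theta-\pi)U_0-(1-\pi)U_z.$$
The last term vanishes unless $z\in\mathcal B$, in which case $1-\pi\le pR$. By (8), the gradient of the whole expression is $O(pR\cdot R\varepsilon^3)=O(\varepsilon)$.

Suppose instead that $|z\triangle o|>L$, so that $U_z=0$ near $x$. By (Z1), $z\triangle o$ contains a path with $L$ edges. Since the girth exceeds $L+2R$, this path meets the copy of $\mathcal B$ in $\Gamma$ in at most one subpath, of at most $2R$ edges. It therefore has a subpath $J$ with at least $L/4$ edges, none of them in that copy.

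We have $J\subseteq z\triangle a$ for every $a\in\mathcal B$. By (10), at most a fraction $e^{-q/4}+p^2R\le2p$ of the clusters meet $\mathcal B$. Hence $\|\nabla\bar\varphi_z\|\lesssim\varepsilon^3$ at $x$, and (11) follows.

*Step 4: the datasets.* We use four kinds of symbols, with the following additive contributions to $\phi_S$.

| Symbol | Contribution |
|---|---|
| cluster $\mathcal K$ | $-\mu\varphi_{\mathcal K}/N_1$ |
| pair $(i,z\cap E_i)$ | $-10R^{-1/2}\langle y,\mathbf e_{(i,z\cap E_i)}\rangle/K$ |
| marker $[z]$ | $\mu(\bar\varphi_z-U_z^+)/(qK)$ |
| blank | $0$ |

By Step 2, (11) and Lemma IV.4, all contributions are $\zeta$-Lipschitz for some $\zeta\asymp\varepsilon^3/K$.

Let $S_z$ consist of the $N_1$ clusters of $z$, then $K$ copies of each of its $2^{10}R$ pairs, then blanks. Obtain $S_z^+$ by replacing $qK$ blanks with $[z]$. There is enough room, since $(2^{10}R+q)K=o(N)$. The contributions in $S_z^+$ sum to exactly $\phi_z^+$, so $S_z^+$ is certified. For adjacent vertices, $S_z$ and $S_{z'}$ differ in $K$ pairs and, by (10), in at most $K$ clusters.

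Mollify, rescale by $s=1/(N\zeta)\asymp N^{-5/24}$, and let $f$ be $N$ times the resulting contribution. Then $f$ is 1-Lipschitz. For large $N$ we have $N^{-1/4}\le s\mu/16$, so Lemma IV.5 gives
$$\eta(\mathcal A)\ge\frac{s\mu}{16qK}\asymp\frac1{N\varepsilon}\asymp N^{-1+1/72}.\qquad\blacksquare$$

**Remark V.4.** The IQC cannot be enforced cheaply on the operator either. Suppose that a modified operator satisfies the sector constraint on all datasets and equals $\nabla F_S$ on the certified ones. By Lemma II.3, the unit-step iteration driven by it has at most twice its one-sample sensitivity. That sensitivity therefore obeys the lower bounds of Theorems V.1 and V.3, up to a factor two. □

**Remark V.5.** Growing dimension is necessary, since coordinatewise extension loses only $\sqrt n$. Growing curvature is necessary in Theorem V.3 as well. If $\|\nabla^2f\|\le H$, dividing $\phi_S$ by $\max\{1,2\sup_x\|\nabla^2\phi_S\|\}$ certifies every dataset, leaves the certified ones unchanged, and gives $\zeta_N\lesssim(1+H)/N$.

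Finally, the obstruction concerns the output vector. For each fixed test sample, the scalar loss extends from the certified datasets at no cost [12]. Our theorems thus limit uniform stability, and do not assert a larger generalization gap on certified data. □

## VI. Conclusion

The stability bound of [1] depends on the IQC holding for every dataset. If it holds only for some, the best dimension-free guarantee over all fallbacks is of order $N^{1/3}G\zeta_N$, and well-conditioned gradient descent already attains this worst case. For regularized ERM with Lipschitz losses in high dimension, strong convexity of the observed empirical risk cannot replace convexity of each loss in the classical $1/N$ bound.

Two questions remain open. The exponent of the loss for ERM lies between $1/72$ and $1/3$, and we have not determined it. We also do not know whether the lower bounds hold in dimension polynomial in $N$.

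## References

[1] F. Fabiani, "Generalization as a robust performance property of learning-enabled dynamical systems," arXiv:2608.30431, 2026.

[2] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, 2002.

[3] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, 2010.

[4] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[5] Z. Charles and D. Papailiopoulos, "Stability and generalization of learning algorithms that converge to global optima," *ICML*, 2018.

[6] A. Attia and T. Koren, "Algorithmic instabilities of accelerated gradient descent," arXiv:2102.02167, 2021.

[7] A. Attia and T. Koren, "Uniform stability for first-order empirical risk minimization," arXiv:2207.08257, 2022.

[8] S. Kutin and P. Niyogi, "Almost-everywhere algorithmic stability and generalization error," *UAI*, 2002.

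[9] L. Elmecker-Plakolm and M. Wicker, "Certification-enhanced generalization bounds," arXiv:2610.06238, 2026.

[10] S. Raskhodnikova and A. Smith, "Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions," arXiv:1504.07912, 2015.

[11] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," preprint, 2018.

[12] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 1934.

[13] G. J. Minty, "On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions," *Bull. Amer. Math. Soc.*, 1970.

[14] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, 1984.

[15] A. Naor and Y. Rabani, "On Lipschitz extension from finite subsets," arXiv:1506.04398, 2015.

[16] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, 1992.

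[17] N. Linial, A. Magen, and A. Naor, "Girth and Euclidean distortion," *Geom. Funct. Anal.*, 2002.

[18] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, 2012.

[19] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," *Invent. Math.*, 1979.

[20] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, 1996.

[21] N. Alon, J. Grytczuk, M. Hałuszczak, and O. Riordan, "Nonrepetitive colorings of graphs," *Random Struct. Algorithms*, 2002.

[22] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

[23] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

## Appendix: Proof of Lemma IV.1

We use the general Lovász local lemma [23]. Suppose that finitely many events $X$ have weights $w_X\in[0,1)$ with $\Pr(X)\le w_X\prod_Y(1-w_Y)$, where $Y$ ranges over the neighbors of $X$ in a dependency graph. Then, with positive probability, none of them occurs.

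Color the edges of $\Gamma$ independently and uniformly with $2^{10}k$ colors. Call a path with $j\le k$ edges *bad* if it carries fewer than $j/2$ colors. On a bad path, more than $j/2$ edges repeat an earlier color. Each repetition has conditional probability at most $2^{-10}$, so the path is bad with probability at most $2^j2^{-5j}=16^{-j}$. Give this event the weight $8^{-j}$.

An edge lies on at most $i2^{i-1}$ paths with $i$ edges, and $\sum_{i\ge1}i2^{i-1}8^{-i}=2/9$. The product over the paths sharing an edge with a given path of length $j$ is therefore at least $(7/9)^j\ge2^{-j}$. The local lemma gives a coloring with no bad path.

Let $E_i$ be its color classes. Then $d(\sigma_z,\sigma_{z'})$ is the number of colors in $z\triangle z'$. This number is one for adjacent vertices, and the lower bound follows from (Z1). ∎
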